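\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\MV}{\mathit{MV}}
\newcommand{\EV}{\mathit{EV}}
\newcommand{\DV}{\mathit{DV}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\MED}{\mathrm{MED}}
\newcommand{\DEL}{\mathrm{DEL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cost}{\mathit{Cost}}

\begin{document}
\mainmatter
\title{The Power of Mediation under Arbitrarily Weak Positive Network Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Mediation under Weak Positive Network Effects}
\institute{}
\maketitle

\begin{abstract}
A mediator cannot lower the social cost of a non-atomic congestion game with nondecreasing costs. Mitsche, Saad and Saia showed that a strong positive network effect can make the \emph{Mediation Value} ($\MV$) unbounded. We determine how weak the effect can be. We consider symmetric non-atomic congestion games in which no strategy contains another, costs are continuous and nonnegative, and extra users lower the cost of a resource by a factor of at most $\rho$. Costs may rise arbitrarily steeply.

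If the players choose among $k$ bars, the supremum of $\MV$ is exactly $\rho$ for $k=2$ and $\rho^2$ for every $k\geq 3$. If they either stay home or take a shared road to one of two bars, it is infinite for every $\rho>1$. We then classify all strategy spaces. For a sequence of independent choices among disjoint options, the supremum is at most $\rho^2$. For every other strategy space it is at least $4/3$ for every $\rho>1$, and the constant $4/3$ is best possible. For acyclic two-terminal networks, the second case always gives an infinite supremum.
\end{abstract}

\section{Introduction}
Selfish players may settle on an outcome that is expensive for all of them. A mediator tries to improve this outcome by advice alone. It draws a strategy for each player from a publicly known joint distribution and tells each player only her own strategy. Following the advice must be a best response, so the distribution is a correlated equilibrium \cite{Aumann}.

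We evaluate mediators by two ratios of Ashlagi et al.~\cite{AMT}, in the cost form used in \cite{MSS}. The \emph{Mediation Value} ($\MV$) divides the cost of the best Nash equilibrium by the cost of the best mediator. The \emph{Enforcement Value} ($\EV$) divides the cost of the best mediator by the optimal cost.

In non-atomic congestion games, a mediator is useful only if some resource can become cheaper as more players use it \cite{DMRS,KST}. This is a positive network effect. We ask how much a mediator can gain when the effect is small.

\subsection{El Farol Games with Weak Positive Effects}
In the extended El Farol game of Mitsche, Saad and Saia \cite{MSS}, staying home costs $1$. A bar visited by a fraction $x$ of the players costs
\begin{equation}\label{eq:bar}
f(x)=\begin{cases}c-s_1x & 0\leq x\leq c/s_1,\\ s_2(x-c/s_1) & c/s_1\leq x\leq 1.\end{cases}
\end{equation}
They prove that $\MV$ is unbounded over these games, and that $\MV=1$ if $c\leq 1$. Thus their mediator helps only when a crowd improves the bar by more than the whole cost of staying home.

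\subsubsection{Motivation.}
Positive effects are often much milder than this. A bar may be slightly more pleasant when it is not empty, and a service may be slightly cheaper at scale. One would like to ignore such effects and conclude that mediation is nearly worthless. We identify the strategy spaces on which this conclusion is valid.

\subsubsection{Formal Definition of the Games.}
A \emph{family} $\cS$ is a nonempty finite collection of nonempty finite sets, none of which contains another. Its members are \emph{strategies}, and their elements are \emph{resources}. A game on $\cS$ has a unit mass of players and a continuous cost $f_e:[0,1]\to[0,\infty)$ for each resource $e$. A player who chooses $S$ pays $\sum_{e\in S}f_e(x_e)$, where the \emph{load} $x_e$ is the fraction of players using $e$. For $\rho\geq 1$, the game is a \emph{$\rho$-game} if
\begin{equation}\label{eq:rho}
f_e(x)\leq \rho\, f_e(x')\qquad\text{for all $e$ and all $x\leq x'$.}
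\end{equation}
The case $\rho=1$ is that of nondecreasing costs. A \emph{$k$-bar game} has $k$ strategies, each a single resource. Staying home counts as a bar of constant cost.

\subsubsection{Our Contributions.}
Every supremum below is over all $\rho$-games on a fixed family, with no bound on the slopes of the costs.
\begin{itemize}
\item We prove a sharp lower bound on the cost of mediators in $k$-bar games. The supremum of $\MV$ is $\rho$ for $k=2$ and $\rho^2$ for all $k\geq 3$.
\item We construct games with a home, a road and two bars in which $\rho\to 1$, $\MV\to\infty$ and $\EV\to 1$ simultaneously. The road becomes steeper as the positive effect fades, and we show that this is necessary.
\item We classify all families. As $\rho\downarrow 1$, the supremum of $\MV$ tends to $1$ if the family consists of independent choices among disjoint options. Otherwise it stays at least $4/3$, and this constant is optimal. For acyclic two-terminal networks, it is infinite in the second case.
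\item We apply these results to mediators that act on behalf of the players but cannot react to a single player's refusal. With two binary choices and any $\rho>1$, they can beat every advising mediator by an unbounded factor.
\end{itemize}

\subsubsection{Paper Organization.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:defs} fixes the notation. Section~\ref{sec:results} proves the lower bound, gives the road example and states the classification. Section~\ref{sec:conclusion} lists open problems. The appendix completes the proof of the classification.

\section{Related Work}\label{sec:related}
\subsection{Mediation Metrics}
D\'{\i}az et al.~\cite{DMRS} show that mediation does not reduce the social cost on non-atomic parallel links with nondecreasing costs. Koessler, Scarsini and Tomala \cite{KST} extend this to non-atomic games with a convex potential, and to coarse correlated equilibria. In particular, $\MV=1$ in every $1$-game. They cite the El Farol examples of \cite{DMRS,MSS} to show that convexity cannot be dropped. We are not aware of earlier bounds on $\MV$ in terms of the strength of the positive effect that apply to general costs.

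Several of our constructions use a device from \cite{MSS}. Advice to take an expensive strategy is given mostly in a rare configuration, where the alternatives are worse. We combine it with small random imbalances in the usual configurations, which make the other players strictly prefer their advice.

\subsection{Approximate Equilibria and the Structure of Strategies}
Kleer and Sch\"afer \cite{KS} and Cheng and Jiang \cite{CJ} compare approximate and exact equilibria under nondecreasing costs. For polynomial costs of fixed degree, the latter prove that an $\epsilon$-approximate equilibrium can save a fraction of order $\sqrt{\epsilon}$ in general, but only of order $\epsilon$ on series-parallel networks of fixed depth. These papers concern a single flow, while a mediator randomizes over flows. Our unbounded example lives on a series-parallel network with four edges. Lemma~\ref{lem:steep} adapts a variational argument of the kind used in \cite{CJ}.

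Series-parallel networks \cite{Milchtaich} and matroids \cite{FGHPZ} are immune to Braess's paradox. Neither property suffices for our question. The combinatorial part of our classification relies on Gurvich's theorem on read-once functions \cite{Gurvich,KLNSW}. The obstructions $\cP$ and $\cJ_m$ in the appendix are Seymour's forbidden minors for binary clutters \cite{Seymour}, and Lemma~\ref{lem:structure} can also be deduced from Stetsenko's list of minimal functions that are not read-once \cite{Stetsenko}. We claim no novelty for that lemma.

\subsection{Other Types of Mediators}
Mitsche et al.~\cite{MSS} ask how much more is gained by mediators that play on behalf of the players, such as those of \cite{MT}. We treat the version in which one negligible player's refusal does not change what the mediator does. This is the coarse correlated equilibrium of Moulin and Vial \cite{MoulinVial}. We do not treat mediators that detect and punish an individual refusal.

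\section{Definitions and Notations}\label{sec:defs}
\begin{definition}
A \emph{configuration} is a probability vector $y=(y_S)_{S\in\cS}$. It determines loads $x_e=\sum_{S\ni e}y_S$, strategy costs $f_S(y)=\sum_{e\in S}f_e(x_e)$, and the social cost
\[
\Cost(y)=\sum_S y_Sf_S(y)=\sum_e x_ef_e(x_e).
\]
It is a \emph{Nash equilibrium} if every strategy in use has minimum cost.
\end{definition}
A Nash equilibrium exists, since any minimizer of $\sum_e\int_0^{x_e}f_e$ is one.

\begin{definition}
For a finitely supported distribution over configurations, let
\[
\sigma(S,T)=\E\big[y_S(f_T(y)-f_S(y))\big].
\]
The distribution is a \emph{mediator} if $\sigma(S,T)\geq 0$ for all $S,T\in\cS$. It is a \emph{delegated mediator} if $\E[\Cost(y)]\leq \E[f_T(y)]$ for all $T\in\cS$. Its \emph{cost} is $\E[\Cost(y)]$.
\end{definition}
The inequality $\sigma(S,T)\geq0$ says that a player advised to play $S$ does not prefer $T$. Summing over $S$ shows that every mediator is a delegated mediator. With two strategies, as in \cite{MSS}, the notions coincide.

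Let $\NE\geq\MED\geq\DEL\geq\OPT$ be the infimum costs of Nash equilibria, mediators, delegated mediators and configurations. We write
\[
\MV=\NE/\MED,\qquad \EV=\MED/\OPT,\qquad \DV=\NE/\DEL,
\]
with $0/0=1$. The suprema of $\MV$ and $\DV$ over the $\rho$-games on $\cS$ are $\MV(\cS,\rho)$ and $\DV(\cS,\rho)$.

\begin{definition}
A family is \emph{staged} if its resources can be partitioned into \emph{stages}, and each stage into \emph{options}, so that the strategies are exactly the unions of one option from each stage. Its \emph{width} is the largest number of options in a stage.
\end{definition}

A \emph{network} is an acyclic directed multigraph with terminals $s\neq t$ in which every edge lies on an $s$--$t$ path. The edge sets of these paths form its \emph{path family}. A \emph{chain of parallel paths} is a series composition of networks that each consist of internally disjoint paths. Its path family is staged.

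\section{Our Results}\label{sec:results}
We begin with the lower bound for bars and its extension to stages. We then show that one shared road destroys the bound, and state the main theorem.

\begin{lemma}\label{lem:bars}
In a $k$-bar $\rho$-game, every delegated mediator has cost at least $\NE/\rho^2$. If $k=2$, its cost is at least $\NE/\rho$.
\end{lemma}
\begin{proof}
Let $C$ be the cost of the delegated mediator. For each bar $a$, let $w_a$ be the largest $x$ with $f_a(x)\leq C$, or $0$ if there is none. Define
\[
\Phi(x)=\sum_a (x_a-w_a)(f_a(x_a)-C).
\]
The loads sum to $1$ and $\E[f_a(x_a)]\geq C$ for every $a$. Hence
\begin{equation}\label{eq:phi}
\E[\Phi]=-\sum_a w_a\big(\E[f_a(x_a)]-C\big)\leq 0 .
\end{equation}
We show that if either claim fails, then $\Phi$ is positive in every configuration.

Suppose that a Nash equilibrium $z$ has cost $L>\rho^2C$. Choose $\lambda$ with $\rho C<\lambda<L/\rho$, and put $\kappa=\lambda-C>0$. Every bar has $f_a(z_a)\geq L$, so $f_a>\lambda$ on $[z_a,1]$ by \eqref{eq:rho}. By continuity, there is $\gamma>0$ such that $f_a>\lambda$ on $[t_a,1]$ for all $a$, where $t_a=\max(z_a-\gamma,0)$. Note that $w_a\leq t_a$ and $\sum_a t_a<1$. We claim that
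\begin{equation}\label{eq:point}
(x-w_a)(f_a(x)-C)\geq\kappa(x-t_a)\qquad\text{for all }x\in[0,1].
\end{equation}
If $x<w_a$, then $f_a(x)\leq\rho C<\lambda$. If $x>t_a$, then $f_a(x)>\lambda$. In both cases the left side is at least $\kappa(x-w_a)\geq\kappa(x-t_a)$. If $w_a\leq x\leq t_a$, the left side is nonnegative and the right side is nonpositive. Summing \eqref{eq:point} gives $\Phi\geq\kappa(1-\sum_at_a)>0$, which contradicts \eqref{eq:phi}.

Now let $k=2$, and suppose that $\NE>\rho C$. We abbreviate $f_a(x_a)$ to $f_a$. Let $I_a$ be the set of configurations with $x_a\leq w_a$ if $f_a$ takes a value at most $C$, and let $I_a$ be empty otherwise. On $I_a$ we have $f_a\leq\rho C$. Outside $I_a$ we have $f_a>C$ and $x_a\geq w_a$.

The set $I_1$ contains no Nash equilibrium, since its cost would be at most $\rho C$. If $I_1$ is nonempty, it follows that $f_1<f_2$ at $x_1=0$. By continuity $f_1<f_2$ throughout $I_1$, and hence $w_1<1$. The symmetric statements hold for $I_2$. Therefore $I_1$ and $I_2$ are disjoint, and $w_1+w_2<1$. On $I_1$,
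\[
\Phi=(1-w_1-w_2)(f_2-C)+(w_1-x_1)(f_2-f_1)>0,
\]
and likewise on $I_2$. Elsewhere, both terms of $\Phi$ are nonnegative and at least one is positive. This again contradicts \eqref{eq:phi}. \qed
\end{proof}

Each stage of a staged family defines a game whose bars are its options. The cost of an option is the sum of the costs of its resources, so \eqref{eq:rho} is preserved.

\begin{lemma}\label{lem:stage}
A mediator for a game on a staged family induces a mediator in each stage. Consequently, a staged family has $\MV(\cS,\rho)\leq\rho^2$, and $\MV(\cS,\rho)\leq\rho$ if its width is at most $2$.
\end{lemma}
\begin{proof}
Let $O$ and $O'$ be options of one stage. Summing $\sigma(S,(S\setminus O)\cup O')\geq0$ over all $S\supseteq O$ gives the constraint for $(O,O')$ in the stage game. The cost of the mediator is the sum of the costs of the induced mediators. Moreover, a product of Nash equilibria of the stages is a Nash equilibrium, whose cost is the sum of their costs. Now apply Lemma~\ref{lem:bars} to each stage. \qed
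\end{proof}

Let $\cY$ be the family with strategies $H=\{h\}$, $A=\{r,a\}$ and $B=\{r,b\}$. A player either stays home, or takes the road $r$ to one of the bars $a$ and $b$. For $0<\epsilon\leq 1/200$ and $0\leq\beta\leq 1/3$, the \emph{$(\epsilon,\beta)$-road game} on $\cY$ has costs
\[
f_h(x)=1,\qquad f_r(x)=\max\Big(0,\frac{x-1+\epsilon}{\epsilon}\Big),\qquad f_a(x)=f_b(x)=\beta+f(x).
\]
Here $f$ is given by \eqref{eq:bar} with $c=150\epsilon$, $s_1=3c/2$ and $s_2=24$.

\begin{lemma}\label{lem:road}
The $(\epsilon,\beta)$-road game has $\NE=1$ and $\MED\leq\beta+72\epsilon$. In particular, the $(\epsilon,\sqrt\epsilon)$-road game is a $(1+150\sqrt\epsilon)$-game with
\[
\MV\geq\frac1{\sqrt\epsilon+72\epsilon}\qquad\text{and}\qquad \EV\leq 1+72\sqrt\epsilon .
\]
Hence $\MV(\cY,\rho)=\infty$ for every $\rho>1$.
\end{lemma}
\begin{proof}
A Nash equilibrium costs at most $1$, since a player may stay home. It costs at least $1$, since either home is in use or the road costs $f_r(1)=1$.

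The mediator orders the two bars by a fair coin. Independently, with $p=6\epsilon$, it selects one of the following rows. The entries refer to home, the first bar and the second bar. The road is free in both rows.
\[
\begin{array}{c|c|c}
\text{probability}&\text{fractions}&\text{costs}\\ \hline
1-p&\ (\epsilon,\ 2/3,\ 1/3-\epsilon)\ &\ (1,\ \beta,\ \beta+c(1+3\epsilon)/2)\\
p&(1/6,\ 5/6,\ 0)&(1,\ \beta+4,\ \beta+c)
\end{array}
\]
The cost is at most $\beta+\epsilon+c/3+p(1/6+10/3)=\beta+72\epsilon$. By symmetry, there are three constraints to check. In the second row a given bar costs at least $2$ on average, so
\[
\sigma(H,A)\geq-(1-p)\epsilon+\frac p6(2-1)\geq0 .
\]
In the first row the fuller bar is the cheaper one. Since $p\leq0.03$,
\[
2\sigma(A,B)=(1-p)\Big(\frac13+\epsilon\Big)\frac{c(1+3\epsilon)}2-\frac{5p}6(4-c)\geq25(1-p)\epsilon-20\epsilon>0 .
\]
Finally, at least $5/6$ of the players always go out, so
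\[
2\sigma(A,H)\geq 5/6-(\beta+72\epsilon)>0 .
\]
For $\beta>0$, condition \eqref{eq:rho} holds with $\rho=1+c/\beta$. Also $\OPT\geq\beta$, because every strategy costs at least $\beta$. The remaining claims follow. \qed
\end{proof}

With $\beta=0$, both bars are exactly of the form \eqref{eq:bar}, and $\MV\geq 1/(72\epsilon)$ although $c\to0$. In comparison, the unbounded example of \cite{MSS} has $c\to2$. In both examples the steepest slope is $1/\epsilon$ for small $\epsilon$.

\begin{theorem}\label{thm:main}
Let $\cS$ be a family with at least two strategies, and let $\rho>1$.
\begin{enumerate}
\item[1)] If $\cS$ is staged, then $\MV(\cS,\rho)=\rho$ when its width is $2$, and $\MV(\cS,\rho)=\rho^2$ when its width is at least $3$.
\item[2)] If $\cS$ is not staged, then $\MV(\cS,\rho)\geq4/3$.
\item[3)] If $\cS$ is the path family of a network that is not a chain of parallel paths, then $\MV(\cS,\rho)=\infty$.
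\item[4)] The triangle $\cS=\{\{1,2\},\{1,3\},\{2,3\}\}$ is not staged, and for $\rho<19/18$ it has
\[
\MV(\cS,\rho)\leq\frac43\cdot\frac{\rho}{1-18(\rho-1)} .
\]
\end{enumerate}
\end{theorem}

The proof is in the appendix. Recall that $\MV(\cS,1)=1$ for every family \cite{KST}. Since $\MV(\cS,\rho)$ is nondecreasing in $\rho$, the theorem tells us exactly when that result is stable.

\begin{corollary}
The limit of $\MV(\cS,\rho)$ as $\rho\downarrow1$ equals $1$ if and only if $\cS$ is staged. The smallest other value of this limit is $4/3$. For path families of networks, its only values are $1$ and $\infty$.
\end{corollary}

For delegated mediators the stable class is smaller. Since $\DV\geq\MV$, only staged families remain to be considered.

\begin{corollary}
Let $\cS$ be staged, and let $\rho>1$. If exactly one stage has several options, then $\DV(\cS,\rho)=\MV(\cS,\rho)$. If at least two stages do, then $\MED/\DEL$ is unbounded over the $\rho$-games on $\cS$, and so $\DV(\cS,\rho)=\infty$.
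\end{corollary}
\begin{proof}
In the first case, the other stages add the same nonnegative constant to every strategy. The game is then equivalent to a $k$-bar $\rho$-game, where $k$ is the width. Lemma~\ref{lem:bars} and Theorem~\ref{thm:main} give the claim.

In the second case, take a small $\beta>0$ and put $\delta=\beta(\rho-1)/2$. In one stage, give two options the costs $1$ and $\max(0,(x-1+\delta)/\delta)$. In another stage, give each of two options the cost $\beta(\rho-(\rho-1)x)$. The other options of these stages cost $2$, and all other stages are free. The first stage is a $1$-game whose Nash equilibria cost $1$. Thus $\MED\geq1$ by Lemmas~\ref{lem:bars} and~\ref{lem:stage}.

The delegated mediator splits the players as $(\delta,1-\delta)$ in the first stage. In the second stage it sends everyone to one of the two chosen options, selected by a fair coin. Its cost is $\delta+\beta=\beta(1+\rho)/2$. Every fixed strategy pays at least this much in expectation in the second stage alone. Hence $\DEL\leq\beta(1+\rho)/2$, which tends to $0$ with $\beta$. \qed
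\end{proof}

\subsection*{The role of steep congestion}
The road game pairs a positive effect of order $\epsilon$ with a slope of $1/\epsilon$. The next lemma shows that this balance is the right one.

\begin{lemma}\label{lem:steep}
Suppose that every strategy has at most $\ell$ resources. Let $D\geq0$ and $s>0$ satisfy $-D\leq f_e(x')-f_e(x)\leq s(x'-x)$ for all $e$ and all $x\leq x'$. Then $\NE-\DEL\leq\ell(D+\sqrt{2sD})$.
\end{lemma}
\begin{proof}
Let $z_e$ be the loads of a best Nash equilibrium, and let $x_e$ be the random loads of a delegated mediator. Put $d_e=x_e-z_e$ and $g_e=f_e(x_e)-f_e(z_e)$. The two equilibrium conditions give $\sum_ed_ef_e(z_e)\geq0$ and $\E[\sum_ed_ef_e(x_e)]\leq0$. Hence $\E[\sum_ed_eg_e]\leq0$.

Let $u_e=-g_e$ if $d_e$ and $g_e$ are both negative, and let $u_e=0$ otherwise. Then $d_eg_e\geq u_e^2/s-D|d_e|$ and $-g_e\leq u_e+D$. Since $\sum_e|d_e|\leq2\ell$, we get $\E[\sum_eu_e^2]\leq2\ell sD$. Since $\sum_ex_e^2\leq\sum_ex_e\leq\ell$, we also have
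\[
\NE-\Cost(y)\leq-\sum_ex_eg_e\leq\ell D+\Big(\ell\sum_eu_e^2\Big)^{1/2}.
\]
Take expectations and apply Jensen's inequality. \qed
\end{proof}

Thus, if $c=150\epsilon$ is replaced in the road game by any $c=o(\epsilon)$, then $\MV\to1$.

\section{Conclusion}\label{sec:conclusion}
On staged families, a weak positive network effect gives a mediator only a small advantage, whose worst-case size we have determined. On every other family, an arbitrarily weak effect can give a substantial advantage if congestion is steep enough. On networks, that advantage is unbounded.

Some questions remain. Which families have a finite limit of $\MV(\cS,\rho)$ as $\rho\downarrow1$, and which values above $4/3$ occur? Our example attaining $\rho^2$ uses costs that are not convex. What is the supremum for $k\geq3$ bars with convex costs? Finally, what replaces staged families when there are several populations of players?

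\begin{thebibliography}{99}
\bibitem{Aumann} Aumann, R.J.: Subjectivity and correlation in randomized strategies. Journal of Mathematical Economics \textbf{1} (1974) 67--96
\bibitem{AMT} Ashlagi, I., Monderer, D., Tennenholtz, M.: On the value of correlation. Journal of Artificial Intelligence Research \textbf{33} (2008) 575--613
\bibitem{MSS} Mitsche, D., Saad, G., Saia, J.: The power of mediation in an extended El Farol game. arXiv:1307.7122 (2013)
\bibitem{DMRS} D\'{\i}az, J., Mitsche, D., Rustagi, N., Saia, J.: On the power of mediators. In: WINE (2009) 455--462
\bibitem{KST} Koessler, F., Scarsini, M., Tomala, T.: Correlated equilibria in large anonymous Bayesian games. arXiv:2107.06312. See Proposition 4 of the February 2023 version, titled Convergence and correlation in large games
\bibitem{KS} Kleer, P., Sch\"afer, G.: Path deviations outperform approximate stability in heterogeneous congestion games. In: SAGT (2017)
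\bibitem{CJ} Cheng, Y., Jiang, T.: How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234 (2026)
\bibitem{Milchtaich} Milchtaich, I.: Network topology and the efficiency of equilibrium. Games and Economic Behavior \textbf{57} (2006) 321--346
\bibitem{FGHPZ} Fujishige, S., Goemans, M.X., Harks, T., Peis, B., Zenklusen, R.: Matroids are immune to Braess paradox. arXiv:1504.07545 (2015)
\bibitem{Gurvich} Gurvich, V.A.: On repetition-free Boolean functions. Uspekhi Matematicheskikh Nauk \textbf{32} (1977) 183--184
\bibitem{KLNSW} Karchmer, M., Linial, N., Newman, I., Saks, M., Wigderson, A.: Combinatorial characterization of read-once formulae. Discrete Mathematics \textbf{114} (1993) 275--282
\bibitem{Seymour} Seymour, P.D.: The forbidden minors of binary clutters. Journal of the London Mathematical Society (2) \textbf{12} (1976) 356--360
\bibitem{Stetsenko} Stetsenko, V.A.: On almost bad Boolean bases. Theoretical Computer Science \textbf{136} (1994) 419--469
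\bibitem{MT} Monderer, D., Tennenholtz, M.: Strong mediated equilibrium. Artificial Intelligence \textbf{173} (2009) 180--195
\bibitem{MoulinVial} Moulin, H., Vial, J.P.: Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. International Journal of Game Theory \textbf{7} (1978) 201--221
\end{thebibliography}

\appendix
\section{Appendix - Proof of Theorem \ref{thm:main}}
We proceed in four steps. The first reduces the families that are not staged to three types, and settles networks. The second constructs mediators for the two types other than $\cY$. The third shows that Lemma~\ref{lem:bars} is tight. The fourth bounds $\MV$ on the triangle.

\subsection{The Reduction to Three Types of Families}
Let $K$ and $Z$ be disjoint sets of resources. Consider the inclusion-minimal sets among
\[
\{S\setminus Z:\ S\in\cS,\ S\cap K=\emptyset\}.
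\]
If they form a family, we call it the \emph{minor} obtained by \emph{deleting} $K$ and \emph{contracting} $Z$. In terms of the Boolean function $F_{\cS}=\bigvee_{S\in\cS}\bigwedge_{e\in S}e$, we set the variables in $K$ to $0$ and those in $Z$ to $1$. In particular, a minor of a minor is a minor. We identify families that differ only in the names of their resources.

\begin{lemma}\label{lem:minor}
If $\cT$ is a minor of $\cS$, then $\MV(\cS,\rho)\geq\MV(\cT,\rho)$.
\end{lemma}
\begin{proof}
Add to $K$ every resource outside $Z$ that does not occur in $\cT$. This does not change the minor. Given a $\rho$-game on $\cT$, let the resources in $Z$ be free. Give those in $K$ a constant cost larger than the sum of the maxima of all the given cost functions. For each $T\in\cT$, fix $S_T\in\cS$ with $S_T\setminus Z=T$.

For every $S\in\cS$ there is a $T$ such that $S_T$ never costs more than $S$. So replacing each $T$ by $S_T$ turns a mediator for $\cT$ into a mediator for $\cS$ of the same cost.

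Conversely, consider a Nash equilibrium on $\cS$, and a strategy $S$ in use. It avoids $K$, so $S\setminus Z$ contains some $T\in\cT$. The resources in $(S\setminus Z)\setminus T$ currently cost $0$, since otherwise $S_T$ would be cheaper than $S$. By \eqref{eq:rho}, they also cost $0$ at all smaller loads. Hence moving the players from $S$ to $S_T$ changes no resource cost. Doing this for each $S$ gives a Nash equilibrium on $\cT$ of the same cost. \qed
\end{proof}

\begin{lemma}\label{lem:network}
If a network is not a chain of parallel paths, then $\cY$ is a minor of its path family.
\end{lemma}
\begin{proof}
Cut the network at the vertices that lie on every $s$--$t$ path. Some piece has an inner vertex with in-degree or out-degree at least $2$. Contract the other pieces, and call the terminals of this piece $s$ and $t$. Reversing all edges if necessary, assume that an inner vertex has out-degree at least $2$. Let $v$ be the first such vertex in a topological order, and let $a$ and $b$ be two edges leaving $v$.

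Let $r$ be the first edge of a path $P$ from $s$ to $v$. The inner vertices of $P$ have out-degree $1$, so every $s$--$t$ path that starts with $r$ visits $v$. Some $s$--$t$ path $Q$ avoids $v$, and its first edge $h$ differs from $r$.

Delete all edges leaving $s$ or $v$ other than $h,r,a,b$. Contract all remaining edges other than these four. Every surviving path contains $\{h\}$, $\{r,a\}$ or $\{r,b\}$. The path $Q$ and the continuations of $P$ through $a$ and $b$ give exactly these sets. \qed
\end{proof}

Lemmas~\ref{lem:road}, \ref{lem:minor} and \ref{lem:network} prove part 3) of the theorem. For general families we also need
\begin{align*}
\cP&=\{\{a,u\},\{b,u\},\{b,v\}\},\\
\cJ_m&=\{\{r,b_1\},\dots,\{r,b_m\},\{b_1,\dots,b_m\}\}\qquad(m\geq2).
\end{align*}
Note that $\cJ_2$ is the triangle.

A \emph{transversal} is a set of resources that meets every strategy. A family is \emph{read-once} if $F_\cS$ has an AND/OR formula in which each variable occurs once. Gurvich's theorem \cite{Gurvich,KLNSW} states that $\cS$ is read-once if and only if $|S\cap T|=1$ for every strategy $S$ and every minimal transversal $T$. Staged families are read-once, so they have this intersection property. The triangle does not have it, and so is not staged.

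\begin{lemma}\label{lem:structure}
Every family that is not staged has $\cY$, $\cP$ or some $\cJ_m$ as a minor.
\end{lemma}
\begin{proof}
We may assume that every minor of $\cS$ with fewer resources is staged.

Suppose first that $\cS$ is read-once. Take a read-once formula with alternating gates, each with at least two inputs. Since $\cS$ is not staged, some OR gate has an AND child that has an OR child. Choose variables $a,b$ below different inputs of the lower OR gate. Choose $r$ below another input of the AND gate, and $h$ below another input of the upper OR gate. Fix the other variables so that each maximal subformula avoiding these four takes the value that is neutral for its parent. What remains is $h\vee(r\wedge(a\vee b))$, so $\cY$ is a minor.

Otherwise, there are a strategy $S$ and a minimal transversal $T$ such that $U=S\cap T$ has at least two elements. For each $u\in U$, some strategy meets $T$ only in $u$. Therefore, after contracting $S\setminus T$ and deleting $T\setminus S$, the set $U$ is both a strategy and a minimal transversal. This minor is not staged, so $S=T=U$.

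Let $W$ be the set of resources outside $U$. For $u\in U$, put
\[
\cX_u=\{S'\setminus\{u\}:\ S'\in\cS,\ S'\cap U=\{u\}\}.
\]
Each $\cX_u$ is a nonempty antichain of nonempty subsets of $W$. We record three facts.
\begin{enumerate}
\item[(a)] \emph{Every strategy other than $U$ meets $U$ exactly once.} Such a strategy avoids some $u\in U$. After deleting $u$, the family is staged and has $U\setminus\{u\}$ as a minimal transversal.
\item[(b)] \emph{For each $w\in W$, some $\cX_u$ contains $\{w\}$.} After contracting $w$, the set $U$ is still a minimal transversal, so it cannot be a strategy. Thus some $S'\in\cS$ has $S'\setminus\{w\}\subsetneq U$. Now use (a).
\item[(c)] \emph{Each $w\in W$ lies in all members of some $\cX_u$.} After deleting $w$, the set $U$ is still a strategy and a transversal, so it cannot be a minimal transversal.
\end{enumerate}

\noindent\textbf{Case 1:} $U=\{u,v\}$. Suppose that one of the two antichains, say $\cX_u$, contains two singletons. Then $\cX_v=\{W\}$ by (c), and $\cX_u$ consists of all singletons of $W$ by (b). So $\cS=\cJ_{|W|+1}$. Otherwise $|W|\leq2$ by (b). If $|W|=1$, then $\cS=\cJ_2$. If $|W|=2$, each antichain consists of one singleton, and these differ. So $\cS=\cP$.

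\noindent\textbf{Case 2:} $|U|\geq3$. Let $U_0$ be the set of $u\in U$ for which $\cX_u$ contains a singleton. It is nonempty by (b). Contract some $u\in U_0$. The minor is staged and has a strategy of size one. So it has a single stage, and its strategies are pairwise disjoint. One of them is $U\setminus\{u\}$, and hence all the others belong to $\cX_u$. For $v\neq u$ and $X\in\cX_v$, the set $\{v\}\cup X$ contains a strategy of this minor, but does not contain $U\setminus\{u\}$. Therefore $X$ contains a member of $\cX_u$.

It follows that the antichains $\cX_u$ with $u\in U_0$ are all equal. By (b), each consists of all singletons of $W$. If $|W|=1$, then $\cS=\cJ_{|U|}$. If $|W|\geq2$, then (c) gives some $v\in U\setminus U_0$. Take $X\in\cX_v$, distinct $w,w'\in X$, and $u\in U_0$. Delete an element of $U\setminus\{u,v\}$. The resulting staged family contains $\{u,w\}$ and $\{u,w'\}$, so $\{w\}$ and $\{w'\}$ are options of one stage. But its strategy $\{v\}\cup X$ contains both, which is a contradiction. \qed
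\end{proof}

\subsection{Mediators for $\cP$ and $\cJ_m$}
\begin{lemma}\label{lem:P}
For every $\rho>1$, we have $\MV(\cP,\rho)\geq2$.
\end{lemma}
\begin{proof}
Write $S_1=\{a,u\}$, $S_2=\{b,u\}$ and $S_3=\{b,v\}$. Fix $\beta>0$, and choose $0<\gamma<1/2$ with $\beta+3\gamma\leq\rho(\beta-9\gamma)$. Put $f_b(x)=\beta$ and $f_a(x)=\beta+3\gamma-12\gamma x$. For small $\delta>0$, let $f_u=f_v$ be $0$ on $[0,1/2-\delta]$, be $1$ on $[1/2,1]$, and be linear in between. This is a $\rho$-game. Since $x_u+x_v=1$, some resource in use always costs $1$. So $\NE\geq1$.

The mediator tosses a fair coin. It then draws $\theta\in\{-1,1\}$ with mean $-2\gamma$ after heads and mean $\gamma$ after tails. It sends a fraction $1/2+\theta\delta$ to $S_3$. It sends the rest to $S_1$ after heads, and to $S_2$ after tails.

In every configuration $f_v(x_v)-f_u(x_u)=\theta$. As $\delta\to0$, the difference $f_b(x_b)-f_a(x_a)$ tends to $3\gamma$ after heads and equals $-3\gamma$ after tails. Hence
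\[
\big(\sigma(S_i,S_j)\big)_{i,j}\longrightarrow\frac\gamma4\begin{pmatrix}0&3&1\\3&0&1\\1&1&0\end{pmatrix}.
\]
For small $\delta$ this is a mediator, of cost at most $1/2+\delta+\rho\beta$. Let $\delta\to0$ and then $\beta\to0$. \qed
\end{proof}

\begin{lemma}\label{lem:J}
For every $\rho>1$ and $m\geq2$, we have $\MV(\cJ_m,\rho)\geq\frac{m^2}{2m-1}\geq\frac43$.
\end{lemma}
\begin{proof}
Write $S_i=\{r,b_i\}$ and $H=\{b_1,\dots,b_m\}$. Fix $0<\gamma<\min(1/2,\rho-1)$, and put $g=1-1/m+\gamma<m-1$. Each $b_i$ costs $0$ on $[0,\frac1{4m}]$ and $1+\gamma(1-x)$ on $[\frac1{2m},1]$, with linear interpolation in between. For $0<\delta<\frac1{4m}$, the resource $r$ costs $g$ on $[0,1-\delta]$, and its cost then rises linearly to $f_r(1)=m-1$. This is a $\rho$-game.

In a Nash equilibrium, every $b_j$ costs at least $1$. This is clear if only $H$ is in use. Otherwise, take the most used $S_i$. Then $b_i$ has load at least $1/m$, so it costs at least $1$, and no $b_j$ is cheaper. If $H$ is in use, the equilibrium therefore costs at least $m$. If not, then $r$ costs $m-1$, with the same conclusion. So $\NE\geq m$.

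The mediator draws $i$ uniformly. With probability $1-p$ it selects the \emph{usual} configuration, with $\delta$ on $H$, with $\frac1{2m}$ on each $S_j$ for $j\neq i$, and with the rest on $S_i$. With probability $p$ it selects the \emph{rare} configuration, with $\frac1{4m}$ on $H$ and the rest on $S_i$. In both, $r$ costs $g$. In the rare one, $b_i$ costs $1$ and every other $b_j$ is free. For $j\neq l$ we obtain
\begin{align*}
\lim_{\delta\to0}\sigma(S_j,S_l)&=(1-p)\frac{\gamma}{4m}+O(p),\\
\lim_{\delta\to0}\sigma(S_j,H)&\geq(1-p)\frac{m-1-g}{m}-O(p),\\
\lim_{\delta\to0}\sigma(H,S_j)&=\frac p{4m}\Big(g+\frac1m-1\Big)=\frac{p\gamma}{4m}.
\end{align*}
For small $p>0$ all three limits are positive, so we have a mediator once $\delta$ is small enough. As $\delta\to0$ and then $p\to0$, its cost tends to at most $g+1+\gamma=2-1/m+2\gamma$. Finally, let $\gamma\to0$. \qed
\end{proof}

Part 2) of the theorem follows from Lemmas~\ref{lem:road}, \ref{lem:minor}, \ref{lem:structure}, \ref{lem:P} and \ref{lem:J}.

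\subsection{Tight Examples for Bars}
A staged family of width $k$ has the family of $k$ singletons as a minor: keep one resource from each option of a widest stage, and contract everything else. Deletions then give any smaller positive number of singletons. By Lemmas~\ref{lem:stage} and~\ref{lem:minor}, part 1) reduces to the following lemma.

\begin{lemma}
For $\rho>1$, the supremum of $\MV$ is at least $\rho$ over $2$-bar $\rho$-games, and at least $\rho^2$ over $3$-bar $\rho$-games.
\end{lemma}
\begin{proof}
Fix $1<\mu<\rho$. In both constructions, $p>0$ is small and $\delta>0$ is sufficiently small given $p$.

\noindent\textbf{Case 1:} two bars. We use a shifted version of the game and mediator of \cite{MSS}. Let $f_2=\mu$, and let $f_1$ interpolate linearly through $(0,\rho)$, $(1-\delta,1)$ and $(1,\mu)$. This is a $\rho$-game whose Nash equilibria cost $\mu$. Select the configuration $(0,1)$ with probability $p$, and $(1-\delta,\delta)$ otherwise. Then $\sigma(1,2)>0$ and
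\[
\sigma(2,1)=p(\rho-\mu)-(1-p)\delta(\mu-1)>0 .
\]
The cost tends to $1$ as $\delta\to0$ and then $p\to0$. Now let $\mu\to\rho$.

\noindent\textbf{Case 2:} three bars. Put $L=\rho\mu$. Let $f_2$ be $1$ on $[0,1/2-\delta]$, be $L$ on $[1/2,1]$, and be linear in between. Let $f_1$ agree with $f_2$ except on $[0,\delta^2]$, where it falls linearly from $\rho$ to $1$. Let $f_3$ be continuous with values in $[\mu,L]$, equal to $\mu$ at the points $1/2$ and $1/2+\delta$, and equal to $L$ at distance at least $\delta^2$ from both. This is a $\rho$-game.

Suppose that a Nash equilibrium $x$ has cost $\ell<L$. Then $x_1,x_2<1/2$, so the third bar is in use. Hence $\ell\geq\mu>1$, and $x_3$ is within $\delta^2$ of $1/2$ or of $1/2+\delta$. From $f_2(x_2)\geq\ell>1$ we get $x_2>1/2-\delta$, and so $x_1<\delta+\delta^2$. From $f_1(x_1)\geq\ell>1$ we then get $x_1<\delta^2$ and $\ell\leq\rho$. Therefore $x_2$ is within $2\delta^2$ of $1/2-\delta$ or of $1/2$. So $\ell=f_2(x_2)$ is within $2\delta(L-1)$ of $1$ or of $L$. For small $\delta$, this contradicts $1<\mu\leq\ell\leq\rho<L$. Thus $\NE\geq L$.

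Choose $\nu\in(\mu,\rho)$, and let $q\in(0,1)$ satisfy $1-q+qL=\nu$. The mediator is as follows.
\[
\begin{array}{c|c|c}
\text{probability}&\text{fractions}&\text{costs}\\ \hline
1-p&\ (1/2-\delta,\ 1/2-\delta,\ 2\delta)\ &\ (1,1,L)\\
p(1-q)&(0,\ 1/2-\delta,\ 1/2+\delta)&\ (\rho,1,\mu)\\
pq&(0,\ 1/2,\ 1/2)&\ (\rho,L,\mu)
\end{array}
\]
We have $\sigma(1,2)=0$ and $\sigma(1,3)>0$. As $\delta\to0$,
\begin{align*}
2\sigma(2,1)&\to p(\rho-\nu),&2\sigma(2,3)&\to(1-p)(L-1)-p(\nu-\mu),\\
2\sigma(3,1)&\to p(\rho-\mu),&2\sigma(3,2)&\to p(\nu-\mu).
\end{align*}
All four limits are positive for small $p$. The cost tends to $1$ as $\delta\to0$ and then $p\to0$. Hence the supremum is at least $\rho\mu$, and we let $\mu\to\rho$. \qed
\end{proof}

\subsection{The Mediation Value of the Triangle}
It remains to prove the bound in part 4). We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. We use Chebyshev's association inequality: two nondecreasing functions of the same real random variable have nonnegative covariance.

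\begin{lemma}
Let $\rho=1+\epsilon$ with $0<\epsilon<1/18$. Every $\rho$-game on the triangle has $\MV\leq\frac43\cdot\frac{\rho}{1-18\epsilon}$.
\end{lemma}
\begin{proof}
Fix a mediator of cost $C$. Index each strategy by the resource that it avoids, so that $x_e=1-y_e$. Put $R_e=f_e(x_e)$, $u_e=\E[R_e]$ and $V=\E[\sum_ey_eR_e]$. The mediator's constraints are
\begin{equation}\label{eq:obey}
\E[y_eR_e]\geq\E[y_eR_{e'}]\qquad\text{for all }e,e'.
\end{equation}
Summing over $e$ shows that $V\geq u_{e'}$ for all $e'$.

Let $G_e=\min_{x\geq x_e}f_e(x)$. This is a nonincreasing function of $y_e$, and $G_e\leq R_e\leq\rho G_e$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\E[y_eR_e]\leq\rho\,u_e\E[y_e]\qquad\text{and}\qquad\E[x_eR_e]\geq u_e\E[x_e]/\rho .
\end{equation}
The three numbers $\E[x_e]$ lie in $[0,1]$ and sum to $2$. Hence
\begin{equation}\label{eq:two}
\rho C\geq\min_{e\neq e'}(u_e+u_{e'}).
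\end{equation}

Let $z$ be a best Nash equilibrium, and put $R_e^*=f_e(1-z_e)$. We may assume that $\NE>0$, and scale the costs so that $\max_eR_e^*=1$. Then $z_e>0$ implies $R^*_e=1$, and $\NE$ is the sum of the two smallest $R_e^*$. Put $d_e=y_e-z_e$. By \eqref{eq:rho},
\begin{equation}\label{eq:sign}
d_e>0\ \Rightarrow\ R_e\leq1+\epsilon,\qquad\quad d_e<0\ \Rightarrow\ R_e\geq1-\epsilon .
\end{equation}
Let $\eta=\sum_e\E[d_e^+]=\sum_e\E[d_e^-]$. If $\eta=0$, then $C=\NE$, so assume that $\eta>0$. Since $\sum_ed_e=0$ and $\sum_ez_e=1$,
\begin{equation}\label{eq:budget}
\sum_e\Big(\E[d_e^+(1+\epsilon-R_e)]+\E[d_e^-(R_e-1+\epsilon)]+z_e(V-u_e)\Big)=2\epsilon\eta .
\end{equation}
All nine terms on the left are nonnegative, so each is at most $2\epsilon\eta$.

We first find two resources whose expected costs are nearly $1$ or more. Choose $i$ with $\E[d_i^+]\geq\eta/3$. When $d_i>0$, we have
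\[
1+\epsilon-R_i\geq\max(0,\rho(1-G_i))\geq(1-G_i)^+ .
\]
Both $d_i^+$ and $(1-G_i)^+$ are nondecreasing in $y_i$. Thus Chebyshev's inequality and \eqref{eq:budget} give
\begin{equation}\label{eq:first}
\E[(1-R_i)^+]\leq\E[(1-G_i)^+]\leq6\epsilon .
\end{equation}
In particular, $V\geq u_i\geq1-6\epsilon$. Since $d_i^+\leq\sum_{e\neq i}d_e^-$, some $j\neq i$ has $z_j\geq\E[d_j^-]\geq\eta/6$. By \eqref{eq:budget}, $V-u_j\leq12\epsilon$. Hence $u_j\geq1-18\epsilon$.

Let $l$ be the third resource, and put $\tau=\min(R_l^*,1/2)$. We claim that $u_l\geq(1-18\epsilon)\tau$.

\noindent\textbf{Case 1:} $\E[y_l]\leq z_l/2$. If $z_l=0$, then $y_l=0$ always and $u_l=R^*_l$. Otherwise, Markov's inequality shows that $d_l<0$ with probability at least $1/2$. Then $u_l\geq(1-\epsilon)/2$ by \eqref{eq:sign}.

\noindent\textbf{Case 2:} $\E[y_l]>z_l/2$. When $d_l>0$, one of $d_i,d_j$ is negative, so $R_i+R_j\geq1-\epsilon$. When $d_l\leq0$, we have $y_l\leq z_l$. In both situations,
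\[
y_l(1-R_i-R_j)\leq\epsilon y_l+z_l(1-R_i)^+ .
\]
Taking expectations and using \eqref{eq:first}, \eqref{eq:obey} and \eqref{eq:cheb} in turn, we get
\[
(1-13\epsilon)\E[y_l]\leq\E[y_l(R_i+R_j)]\leq2\E[y_lR_l]\leq2\rho\,u_l\E[y_l].
\]
So $u_l\geq(1-13\epsilon)/(2\rho)\geq(1-18\epsilon)/2$, and the claim holds.

Now \eqref{eq:two} gives $\rho C\geq(1-18\epsilon)(1+\tau)$. On the other hand, $\NE\leq1+R_l^*\leq\frac43(1+\tau)$. This proves the lemma, and completes the proof of Theorem~\ref{thm:main}. \qed
\end{proof}

\end{document}
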